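# Lower Bounds for Monotone Equation Reformulations of $l_1$-Regularized Problems with an Unknown Lipschitz Constant

Claude

*Autonomous unpublished manuscript*

**Abstract:** Projection methods for sparse reconstruction first rewrite $\min_{x\in R^n} f(x)+\mu\|x\|_1$ as a system of continuous monotone equations. This paper studies the limits of that step when no bound on the Lipschitz constant of $\nabla f$ is supplied. We allow any deterministic procedure that computes the residual from at most $q$ adaptive gradient evaluations. A solution is represented by $x$, or by its positive and negative parts, together with $k$ multipliers that depend continuously on $\nabla f(x)$. We prove that a reformulation valid for all smooth convex losses needs $k\ge n-3$, however large $q$ is. The classical augmented Lagrangian uses $k=n$ and $q=1$. In particular, for $n\ge4$ no such reformulation exists in the usual split variables alone. For least squares with at least three measurements, one evaluation requires $k\ge n-1$, whereas two evaluations suffice with $k=0$.

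**Key words:** *sparse reconstruction, monotone equations, variable splitting, oracle lower bounds, minimal lifting*

**Mathematics Subject Classification:** *47H05, 65K05, 90C25, 90C60*

## 1 Introduction

A sparse signal is commonly estimated by solving

$$\min_{x\in R^n} f(x)+\mu\|x\|_1, \tag{1.1}$$

where $\mu>0$ and $f$ is a differentiable convex loss. Compressed sensing takes $f(x)=\frac12\|Ax-b\|^2$ with $A\in R^{m\times n}$, while classification and robust regression lead to other losses.

Figueiredo, Nowak and Wright [3] write $x=u-v$ with $z=(u,v)\ge0$. The optimality conditions then read

$$\min\{z,W(z)\}=0,\qquad W(z)=\big(\mu\mathbf 1+\nabla f(u-v),\ \mu\mathbf 1-\nabla f(u-v)\big). \tag{1.2}$$

For least squares, Xiao, Wang and Hu [14] treat (1.2) as a monotone equation. Yu, Yan and Zhou [15] solve it by a conjugate gradient version of the projection method of Solodov and Svaiter [12]. In this approach a residual costs one gradient, and the line search needs no Lipschitz constant.

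The monotonicity asserted in [15, Lemma 2.2] does, however, require a normalization. For $n=1$, $A=3$, $b=0$ and $\mu=1$, the residual in (1.2) vanishes at the origin and equals $(-8,2)$ at $z=(1,2)$, so it is not monotone. If $\nabla f$ is known to be $L$-Lipschitz, one can use $\min\{z,W(z)/L\}$, which is the identity minus a nonexpansive map. Conditions of this kind are studied by Zhao and Li [16].

Two classical constructions avoid $L$. For least squares, the direction of He [4] and of Solodov and Tseng [13] uses a second gradient. For general losses, the augmented Lagrangian [2, 10] uses $n$ multipliers. It is natural to ask whether further gradient evaluations can replace the multipliers in general, as they do for least squares.

We show that no fixed number of evaluations can do so. Our results concern deterministic procedures that receive no bound on $L$ and represent solutions as in (2.1) below.

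- For smooth convex losses, every continuous monotone reformulation with a bounded number of evaluations per residual needs at least $n-3$ multipliers (Theorem 2.8). This holds even if function values and all derivatives are available.
- For least squares with $m\ge3$, every such reformulation with one gradient evaluation needs at least $n-1$ multipliers (Theorem 2.9). For $n\ge2$, therefore, no other formula with the variables and the single gradient of (1.2) is continuous and monotone for all $A$ and $b$.

The closest lower bounds known to us are the minimal lifting theorems of Ryu [11], Malitsky and Tam [6], and Morin, Banert and Giselsson [8]. They also count auxiliary variables, but they concern fixed-point schemes that evaluate each operator once and combine the results linearly. They give no obstruction for a two-term problem such as (1.1). Here the evaluations may be repeated, chosen adaptively and combined by arbitrary nonlinear rules. Our nested families of locally indistinguishable functions follow an idea of Nemirovsky and Yudin [9].

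Section 2 defines the model and proves the lower bounds. Section 3 gives examples showing how sharp they are, and Section 4 concludes.

## 2 Monotone Reformulations and the Lower Bounds

Throughout, $\|\cdot\|$ is the Euclidean norm and $B(x,r)$ is a closed ball. We consider two classes of losses.

- $\mathcal Q$ consists of all least squares losses with a fixed number $m\ge3$ of rows.
- $\mathcal S$ consists of all convex $C^\infty$ functions that agree with a strongly convex quadratic outside a bounded set.

Every member of $\mathcal S$ has a Lipschitz gradient. A lower bound for $\mathcal S$ also holds for any larger class.

**Definition.** A *$(q,k)$-reformulation* for a class of losses has three ingredients:

1. one of the maps $E(x)=x$ and $E(x)=(\max\{x,0\},\max\{-x,0\})$;
2. a continuous map $\Lambda:R^n\to R^k$;
3. a deterministic procedure which, given $z$, queries $\nabla f$ at no more than $q$ adaptively chosen points and returns a vector $F_f(z)$.

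For every $f$ in the class, $F_f$ must be continuous and monotone on the whole space ($R^{n+k}$ or $R^{2n+k}$), and

$$F_f^{-1}(0)=\{(E(x),\Lambda(\nabla f(x))):\ x\text{ solves (1.1)}\}. \tag{2.1}$$

The ingredients may depend on $n$ and $\mu$, but the queries are the only access to $f$. The rules of the procedure need not be continuous or even measurable. If it receives answers that fit no loss in the class, we let it stop.

For the class $\mathcal S$ we allow a stronger oracle. A query returns the *germ* of $f$, that is, its restriction to an arbitrarily small neighbourhood of the query point. Both classes are invariant under positive scaling, so we take $\mu=1$ in this section.

We count multipliers by means of the Borsuk–Ulam theorem.

**Lemma 2.1** ([1]). *If $k\le l-1$, every continuous map from the boundary of $[-1,1]^l$ to $R^k$ takes the same value at some pair $\xi,-\xi$.*

With few multipliers, solutions with different supports must share a multiplier value. To state this, let $V=\operatorname{span}\{e_1,\dots,e_p\}$. Write $V_+$ and $V_{++}$ for the points of $V$ whose first $p$ coordinates are nonnegative and positive, respectively. Write $\bar w$ for the orthogonal projection of $w$ onto $V$.

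**Lemma 2.2.** *Consider a $(q,k)$-reformulation with $k\le n-p$, where $p\ge2$. After relabelling coordinates, there are $s,g\in R^n$ with $\bar g=2e_p$, and $\lambda\in R^k$, with the following properties. Put $\varphi(x)=f(x)+s^Tx$ and $\hat F(x)=F_f(E(x),\lambda)$. Let $G(x)\in V$ consist of the first $p$ components of $\hat F(x)$. Then, for $x,x'\in V_+$:*

*(a) $\hat F(x)=0$ if $\nabla\varphi(x)=0$, and also if $x_p=0$ and $\nabla\varphi(x)=g$.*

*(b) $\hat F(x)\ne0$ if $x_i>0$ and $\partial_i\varphi(x)\ne0$ for some $i\le p$.*

*(c) $\langle G(x)-G(x'),x-x'\rangle\ge0$. If equality holds, then $\hat F$ is affine on $[x,x']$.*

*Proof.* Apply Lemma 2.1 to $\xi\mapsto\Lambda(-(1,\dots,1,\xi))$ with $l=n-p+1$. We obtain $s=(1,\dots,1,\xi)$ and $s'=(1,\dots,1,-\xi)$ with $\Lambda(-s)=\Lambda(-s')=:\lambda$. Some entry of $\xi$ is $\pm1$. Exchanging $s,s'$ and relabelling if necessary, we may assume $s_p=1$. Set $g=s-s'$.

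For $x\in V_+$ the vector $s$ is a subgradient of $\|\cdot\|_1$ at $x$, and so is $s'$ when $x_p=0$. This gives (a). In case (b), $x$ does not solve (1.1), and $E$ is injective.

The points $z_0=(E(x),\lambda)$ and $z_1=(E(x'),\lambda)$ differ only in their first $p$ components. The inequality in (c) is therefore the monotonicity of $F=F_f$.

For the equality case we use Minty's argument [7]. Let $z_t=(1-t)z_0+tz_1$ and $F_t=(1-t)F(z_0)+tF(z_1)$. For any $y$, the function $t\mapsto\langle F(y)-F_t,y-z_t\rangle$ has zero quadratic coefficient and is nonnegative at $t=0,1$. Hence it is nonnegative on $[0,1]$. Taking $y=z_t+\epsilon d$ and letting $\epsilon\downarrow0$ gives $\langle F(z_t)-F_t,d\rangle\ge0$ for all $d$. Thus $F(z_t)=F_t$. □

From now on we describe losses and oracle answers in terms of $\varphi$. Note that $f\in\mathcal S$ exactly when $\varphi\in\mathcal S$.

If a computation sees no lower value of $\varphi$, the direction of its output is forced.

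**Lemma 2.3.** *Consider a reformulation for $\mathcal S$ as in Lemma 2.2. Let $\varphi\in\mathcal S$, $x\in V_{++}$ and $w=\nabla\varphi(x)$, with $\bar w\ne0$. If every query $y$ made in computing $\hat F(x)$ satisfies $\varphi(y)\ge\varphi(x)$, then $G(x)=\gamma\bar w$ for some $\gamma\ge0$.*

*Proof.* Let $d\in V$ satisfy $\langle\bar w,d\rangle>0$. For small $t>0$, the point $x'=x-td$ lies in $V_+$ and $\varphi(x')<\varphi(x)$. Choose a smooth convex nondecreasing $\omega:R\to R$ that is constant near $\varphi(x')$ and is the identity on a neighbourhood of $[\varphi(x),\infty)$.

Then $\omega\circ\varphi\in\mathcal S$ has the same germs as $\varphi$ at all queries, so it produces the same $G(x)$. Its gradient vanishes at $x'$. Lemma 2.2(a),(c) gives $\langle G(x),d\rangle\ge0$. Since $d$ ranges over an open half-space of $V$, the claim follows. □

The next lemma hides a direction from any procedure with $q$ queries.

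**Lemma 2.4.** *Let $q\ge1$ and $\kappa>0$. There are a finite set $\Sigma$, rational vectors $\beta_\sigma\in\operatorname{span}\{e_1,e_2\}$ with entries in $[0,1]$, and convex positively homogeneous functions $K_\sigma:R^n\to R$ $(\sigma\in\Sigma)$ such that $K_\sigma(\beta_\sigma)<0$ and the following holds. Suppose a deterministic procedure, not given $\sigma$, inspects the germ of $K_\sigma$ at no more than $q$ nonzero points. Then, for all but a fraction at most $1/20$ of the indices $\sigma$, every inspected point $d$ satisfies $K_\sigma(d)\ge\kappa\|d\|$.*

*Proof.* Let $D=20q$, $\Sigma=\{1,\dots,D\}^q$ and $\theta_i=(20D)^{-i}$. For $1\le i\le q$ define

$$\beta^i=e_1+10\sum_{l\le i}\sigma_l\theta_l\,e_2,\qquad K^i(d)=2^{-i}\big(\|d-d_1\beta^i\|-\theta_id_1\big).$$

Set $\beta_\sigma=\beta^q$ and $K_\sigma=2^{q+2}\kappa\,\theta_q^{-1}\max_iK^i$. For $l>i$ we have $\|\beta^l-\beta^i\|+\theta_l\le\theta_i$. In particular, $K_\sigma(\beta_\sigma)<0$.

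Consider the cones

$$U_i=\{d\ne0:\ \|d-d_1\beta^i\|\le4\theta_id_1\}.$$

For fixed $\sigma_1,\dots,\sigma_{i-1}$, the $D$ possible cones $U_i$ are disjoint, because the corresponding vectors $\beta^i$ are at least $10\theta_i$ apart.

Let $d\ne0$ lie outside $U_i$, put $\alpha=\|d-d_1\beta^i\|$, and let $l>i$.

- If $d_1\ge0$, then $2^iK^i(d)\ge3\alpha/4>0$ and $2^lK^l(d)\le5\alpha/4$.
- If $d_1<0$, then $2^lK^l(d)\le\alpha+\theta_i|d_1|=2^iK^i(d)$.

In both cases $K^l(d)<K^i(d)$, so the germ of $K_\sigma$ at $d$ depends only on $\sigma_1,\dots,\sigma_i$. Moreover,

$$2^iK^i(d)\ge\tfrac12(\alpha+\theta_i|d_1|)\ge\tfrac14\theta_i\|d\|,$$

which gives $K_\sigma(d)\ge\kappa\|d\|$.

Take $\sigma$ uniformly at random. By induction, the event that the $l$-th point avoids $U_l$ for all $l<i$ depends only on $\sigma_1,\dots,\sigma_{i-1}$. On that event, these entries also determine the $i$-th point, which lies in $U_i$ for at most one value of $\sigma_i$. The total probability of failure is at most $q/D=1/20$. □

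Until the end of Theorem 2.8, we assume that a $(q,k)$-reformulation for $\mathcal S$ exists with $q\ge1$ and $k\le n-4$. Apply Lemma 2.2 with $p=4$ and Lemma 2.4 with $\kappa=\|g\|+2$. Put

$$\tilde K_\sigma(d)=K_\sigma(d)+\|d\|^2,$$

which is strictly convex. Fix a rational $\tau\in(0,1)$ with $K_\sigma(\beta_\sigma+\tau e_3)<0$ for all $\sigma$.

We also need to hide a length scale. Let $N=20\cdot2^q$, and choose successively powers of two

$$1=r_1>\delta_1>h_1>r_2>\dots>r_N>\delta_N>h_N>r_{N+1}$$

satisfying the following conditions.

- The ratio $\delta_j/r_j$ is at most $1/100$ and is small enough for Lemma 2.5.
- $h_j\le\delta_j/30$ and $r_{j+1}\le\tau h_j/20$.
- For every $\sigma$,

$$\tilde K_\sigma<0\quad\text{on }B(h_j\beta_\sigma,10r_{j+1})\cup B\big(h_j(\beta_\sigma+\tau e_3),10r_{j+1}\big). \tag{2.2}$$

Condition (2.2) is met by taking first $h_j$ and then $r_{j+1}$ small.

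Identify $R^3$ with $\operatorname{span}\{e_1,e_2,e_3\}$. A *$j$-cube* is a half-open dyadic cube of side $\delta_j$ in $[1,2)^3$. Choose a cubic lattice in $R^3$ containing all the vectors $\delta_je_i$ $(i\le3)$, $h_j\beta_\sigma$ and $h_j\tau e_3$. Let $\mathcal A$ be the finite set of its points in $[1,2)^3$.

The following lemma places a convex function inside a surrounding function that does not reveal $j$.

**Lemma 2.5.** *Suppose the ratios $\delta_j/r_j$ are sufficiently small in terms of $n$ and $N$. For every $C>0$ there are functions $Q^a$ $(a\in\mathcal A)$ with the following property. Let $o$ be the centre of a $j$-cube. Let $\psi$ be convex and $C^\infty$, with $|\psi|,\|\nabla\psi\|\le C$ on $B(0,20)$. Then some $\varphi\in\mathcal S$ satisfies:*

*(i) $\varphi=\psi$ on $B(o,r_j)$;*

*(ii) $\varphi(y)=Q^a(y)\ge3$ whenever $a\in\mathcal A$ lies in this cube and $\|y-a\|>9r_j$.*

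*Proof.* Fix a smooth $\chi:R^n\to[0,1]$ equal to $1$ on $B(0,1)$ and to $0$ outside $B(0,2)$. Given $a$, let $o_i$ be the centre of its $i$-cube. Define $P_1(y)=\|y-o_1\|^2$ and

$$P_{i+1}(y)=P_i(y)+\chi\Big(\frac{y-o_i}{r_i}\Big)\big(\|y-o_{i+1}\|^2-\|y-o_i\|^2\big).$$

The last factor is affine and $\|o_{i+1}-o_i\|\le\delta_i$. The added term therefore has Hessian of norm $O(\delta_i/r_i)$, which we make at most $1/N$. Hence $I\preceq\nabla^2P_i\preceq3I$.

By induction, $P_j=\|\cdot-o_j\|^2$ on $B(o_j,10r_j)$. It follows that $P_j\ge\frac12\|\cdot-o_j\|^2$ everywhere. Also, $P_j$ depends only on the $j$-cube of $a$, and $P_N=P_j$ outside $B(o_j,2r_j)$.

Choose a smooth convex function $\pi$ with $\pi=0$ on $[0,1]$ and $\pi(t)=t^2$ for $t\ge3$. Obtain the smooth convex function $P_j^0$ from $P_j$ by replacing it with $r_j^2\pi(\|y-o\|/r_j)$ on $B(o,3r_j)$. Set

$$Q^a=TP_N,\qquad \varphi(y)=TP_j^0(y)+\chi\Big(\frac{y-o}{4r_j}\Big)\psi(y),$$

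where $T$ is a large constant.

On $B(o,4r_j)$ both terms of $\varphi$ are convex. Outside this ball the first has Hessian at least $TI$. Since $\chi\nabla^2\psi\succeq0$, the Hessian of the second is bounded below in terms of $C$, $\chi$ and $r_N$ only. A single sufficiently large $T\ge r_N^{-2}$ therefore makes every such $\varphi$ convex.

Property (i) is immediate. If $\|y-a\|>9r_j$, then $\|y-o\|>8r_j$, and (ii) follows. Finally, $\varphi=TP_1$ outside a bounded set, so $\varphi\in\mathcal S$. □

We now define four types of *simulated run* of the procedure. Each has a base point $a\in\mathcal A$, a level $j\le N$, an index $\sigma$, and a parameter $0<\eta\le r_{N+1}/4$. Put

$$\ell(y)=g^Ty+a_3,\qquad \ell'(y)=g^Ty+y_3.$$

The input is $(E(x),\lambda)$, with $x$ given in the following table.

| Type | Point $x$ | Plane at $x$ | Local model at $y$ |
|---|---|---|---|
| 0 | $a+4\eta e_4$ | $\ell$ | $\ell(y)$ |
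| 1 | $a+\eta(3e_4-e_3)$ | $\ell$ | $\ell(y)+\tilde K_\sigma(y-x)$ |
| 2 | $a+\eta(e_4+e_3)$ | $\ell'$ | $\ell'(y)+\tilde K_\sigma(x-y)$ |
| 3 | $a$ | $\ell'$ | $\ell'(y)$ |

A query $y$ is *near* if $\|y-a\|\le9r_{j+1}$. Queries are answered as follows.

- A query that is not near receives the germ of $Q^a$.
- The query $y=x$ receives the germ of the listed plane.
- Any other near query receives the germ of the supporting plane of the local model at $y$ whose slope has least norm.

All these planes, and the planes $\ell-\frac32h_j\tau$, have slopes and values on $B(0,21)$ bounded independently of $a,j,\sigma,\eta$. We take such a bound as the constant $C$ in Lemma 2.5.

A run is *good* if both of the following hold.

- No query satisfies $9r_{j+1}<\|y-a\|\le9r_j$.
- In types 1 and 2, every nonzero point $d$ at which $K_\sigma$ is inspected satisfies $K_\sigma(d)\ge\kappa\|d\|$.

A counting argument yields four good runs in a prescribed relative position.

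**Lemma 2.6.** *There are $a,j,\sigma$ and a sequence $\eta\downarrow0$ such that the points*

$$a,\qquad a'=a+h_j\beta_\sigma,\qquad a''=a-h_j\tau e_3$$

*lie in one $j$-cube, and the following runs are good: types 0 and 2 based at $a'$, type 1 based at $a$, and type 3 based at $a''$.*

*Proof.* Fix $\eta$ and a type, and choose $(a,j,\sigma)$ uniformly at random.

For fixed $a$ and $\sigma$, the level $j$ affects the run only through the decisions "near" or "not near". The queries made for all levels thus occupy fewer than $2^q$ nodes of a binary tree. Each query lies in at most one of the $N$ forbidden shells. The first requirement therefore fails with probability at most $2^q/N=1/20$.

For fixed $a$ and $j$, Lemma 2.4 bounds the failure probability of the second requirement by $1/20$. So a run of each type is bad with probability at most $1/10$.

The three points fail to share a $j$-cube with probability at most $3h_j/\delta_j\le1/10$. For fixed $j,\sigma$, the maps $a\mapsto a'$ and $a\mapsto a''$ are injective on the lattice. For each of the four runs, the event that its base lies in $\mathcal A$ and the run is bad thus has probability at most $1/10$.

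The total failure probability is at most $1/2$, so a suitable triple exists for each $\eta$. As there are finitely many triples, one of them serves for a sequence $\eta\downarrow0$. □

Fix this triple. Call the run of type $i$ simply run $i$, and denote its point $x$ by $x^i$. Let $\mathcal T_i$ be the set of planes used as answers in run $i$. Since $a'_3=a_3$, runs 0 and 1 use the same plane $\ell$, and below $\ell$ always denotes that plane.

The four runs need not come from a single loss. The next lemma shows that consecutive runs do.

**Lemma 2.7.** *There are $\varphi_0,\varphi_{01},\varphi_{12},\varphi_{23},\varphi_3\in\mathcal S$, each of which produces exactly the runs named in its subscript. They arise by mollifying the maxima of the respective sets*

$$\{\ell\},\quad \{\ell\}\cup\mathcal T_1,\quad \{\ell,\ell'\}\cup\mathcal T_1\cup\mathcal T_2,\quad \{\ell'\}\cup\mathcal T_2,\quad \{\ell',\ \ell-\tfrac32h_j\tau\} \tag{2.3}$$

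*with any sufficiently small radius, and then applying Lemma 2.5. The functions $\varphi_0$ and $\varphi_3$ can be taken independent of $\eta$.*

*Proof.* In a good run, a query that is not near lies more than $9r_j$ from the base. It receives the correct answer by Lemma 2.5(ii).

Near queries lie in the interior of $B(o,r_j)$, and convolution with a radial mollifier preserves affine functions. It is therefore enough to check that, at each near query, the prescribed plane is strictly larger than every other plane in the relevant set.

Let $M_1,M_2$ be the local models of runs 1 and 2. Every plane in $\mathcal T_i$ other than the plane at $x^i$ lies below $M_i$. By strict convexity, it touches $M_i$ only at its own query point. From (2.2) and $4\eta\le r_{j+1}$ we obtain

$$M_1<\ell\ \text{ on }B(a',9r_{j+1}),\qquad M_2<\ell'\ \text{ on }B(a,9r_{j+1})\cup B(a'',9r_{j+1}). \tag{2.4}$$

This settles run 0 for $\varphi_{01}$ and run 3 for $\varphi_{23}$.

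If $y$ is $x^1$ or a near query of run 1, goodness gives

$$M_1(y)\ge\ell(y)+\kappa\|y-x^1\|>\ell'(y), \tag{2.5}$$

because $\ell'(y)-\ell(y)=y_3-a_3\le\|y-x^1\|-\eta$. The prescribed plane has value $M_1(y)$ at $y$. By strict convexity, (2.4) and (2.5), it exceeds all the other planes for both $\varphi_{01}$ and $\varphi_{12}$.

Likewise, if $y$ is $x^2$ or a near query of run 2, then

$$M_2(y)\ge\ell'(y)+\kappa\|y-x^2\|>\ell(y). \tag{2.6}$$

This settles run 2 for $\varphi_{12}$ and $\varphi_{23}$.

There is nothing to check for $\varphi_0$. Finally, at a near query of run 3,

$$\ell'(y)-\ell(y)\ge-h_j\tau-9r_{j+1}>-\tfrac32h_j\tau,$$

which settles $\varphi_3$. Neither run 3 nor the first and last sets in (2.3) depend on $\eta$. □

We can now pass a monotonicity inequality along the four runs.

**Theorem 2.8.** *For every $q$, a $(q,k)$-reformulation for $\mathcal S$ satisfies $k\ge n-3$. This holds even if each query returns the germ of $f$.*

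*Proof.* Suppose $k\le n-4$, and use the construction above. Let $G^i$ be the value of $G$ returned by run $i$. We have

$$x^0=a'+4\eta e_4,\quad x^1=a+\eta(3e_4-e_3),\quad x^2=a'+\eta(e_4+e_3),\quad x^3=a''.$$

*Step 1: the directions of $G^1$ and $G^2$.* By the proof of Lemma 2.7, we may take $\varphi_{12}$ equal to $\ell$ near $x^1$ and to $\ell'$ near $x^2$. Its values at these two points are less than $3$.

Since $\kappa\ge\|g\|+1$, inequalities (2.5) and (2.6) give $\varphi_{12}(y)\ge\varphi_{12}(x^i)$ at all near queries of run $i$, for $i=1,2$. Lemma 2.5(ii) gives the same at the other queries. By Lemma 2.3,

$$G^1=2\gamma_1e_4,\qquad G^2=\gamma_2(e_3+2e_4),\qquad \gamma_1,\gamma_2\ge0.$$

*Step 2: $G^2\to0$.* For the fixed loss $\varphi_0$, Lemma 2.2(a) shows that $\hat F$ vanishes at $a'$ and at $2a'-a$. Continuity at $a'$ gives $G^0\to0$ as $\eta\downarrow0$. Monotonicity between $x^0$ and $2a'-a$ gives

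$$\langle G^0,a'-a\rangle\le4\eta\|G^0\|.$$

Now $x^0-x^1=(a'-a)+\eta(e_3+e_4)$, and $a'-a\in\operatorname{span}\{e_1,e_2\}$. Monotonicity for $\varphi_{01}$ yields

$$2\gamma_1\eta=\langle G^1,x^0-x^1\rangle\le\langle G^0,x^0-x^1\rangle\le6\eta\|G^0\|.$$

Next, $x^1-x^2=(a-a')+2\eta(e_4-e_3)$. Monotonicity for $\varphi_{12}$ yields $2\gamma_2\eta\le4\gamma_1\eta$. Hence $\gamma_2\le6\|G^0\|\to0$.

*Step 3: $G^2$ stays away from zero.* Put $\zeta=a'-a''=h_j(\beta_\sigma+\tau e_3)$. With a small mollification radius, $\varphi_3$ has gradient $g+e_3$ at $a''$, and gradient $g$ at $a''-\zeta$ and $a''-2\zeta$. By Lemma 2.2, its map $\hat F$ vanishes at the last two points but not at $a''$.

Monotonicity gives $\langle G^3,\zeta\rangle\ge0$. Equality would make $\hat F$ affine on $[a''-2\zeta,a'']$, and hence zero at $a''$. So $\langle G^3,\zeta\rangle>0$, and this number does not depend on $\eta$.

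Finally, monotonicity for $\varphi_{23}$ gives

$$\langle G^2,x^2-a''\rangle\ge\langle G^3,x^2-a''\rangle\longrightarrow\langle G^3,\zeta\rangle>0.$$

This contradicts Step 2. □

For least squares, a shorter chain of comparisons treats the case of one gradient evaluation.

**Theorem 2.9.** *A $(1,k)$-reformulation for $\mathcal Q$, whose query returns the gradient only, satisfies $k\ge n-1$.*

*Proof.* Suppose $k\le n-2$, and apply Lemma 2.2 with $p=2$.

We first note an interpolation fact. If $\langle w-w',x-x'\rangle>0$, then some $f\in\mathcal Q$ has $\nabla\varphi(x)=w$ and $\nabla\varphi(x')=w'$. Indeed, let $X=\operatorname{span}\{x-x',w-s,w'-s\}$. Choose a symmetric $H$ that is positive definite on $X$, vanishes on $X^\perp$, and maps $x-x'$ to $w-w'$. Then $y\mapsto w-s+H(y-x)$ is the gradient of a least squares loss with at most three nonzero rows.

For $x\in V_{++}$, the point $y$ queried in computing $\hat F(x)$ does not depend on $f$. We claim that $y=x$. Otherwise, take a one-row loss with $\nabla\varphi(x)=0$ and add $\frac12\langle d,\cdot-y\rangle^2$, where $d_1\ne0$ and $\langle d,x-y\rangle\ne0$. The answer at $y$ is unchanged, but Lemma 2.2(a),(b) requires different outputs. The same argument excludes making no query.

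We may thus write $\hat F(x)=\Phi(x,w)$ and $G(x)=\Gamma(x,w)$, where $w=\nabla\varphi(x)$. By interpolation, for $x,x'\in V_{++}$,

$$\langle w-w',x-x'\rangle>0\ \Longrightarrow\ \langle\Gamma(x,w)-\Gamma(x',w'),x-x'\rangle\ge0. \tag{2.7}$$

Since $\Phi(x',0)=0$, taking $w'=0$ shows that $\Gamma(x,w)=\gamma(x,w)\bar w$ with $\gamma(x,w)\ge0$ whenever $\bar w\ne0$.

The loss interpolating $(e_1,g)$ and $(e_1+e_2,g+e_2)$ has $\hat F(e_1)=0$. By continuity,

$$\Phi(e_1+\eta e_2,\ g+\eta e_2)\to0\qquad(\eta\downarrow0). \tag{2.8}$$

*Case 1: $\gamma(x,w)>0$ for some pair with $\bar w\ne0$.* Choose $x'\in V_{++}$ such that $\langle w,x'-x\rangle>0$, $x'_1\ne1$, and $x'-x$ and $e_1-x'$ are linearly independent. Choose $w'$ with

$$\langle w',x'-x\rangle>\langle w,x'-x\rangle,\qquad \langle w',e_1-x'\rangle=1.$$

By (2.7), $\gamma':=\gamma(x',w')>0$.

Next choose $w''$ with $w''_2=1$ and $\langle w'',e_1-x'\rangle=2$. For small $\eta$, (2.7) gives $\gamma(e_1+\frac\eta2e_2,w'')\ge\gamma'/3$. Since $g_2+\eta>w''_2$, another application of (2.7) gives

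$$\langle\Gamma(e_1+\eta e_2,g+\eta e_2),e_2\rangle\ge\gamma'/3,$$

contrary to (2.8).

*Case 2: $\gamma\equiv0$.* Let $\bar w\ne0$, and let $x,x'\in V_{++}$ satisfy $\langle w,x-x'\rangle>0$. For the loss interpolating $(x,w)$ and $(x',0)$, equality holds in Lemma 2.2(c). Hence

$$\Phi(x,w)=2\Phi\big(\tfrac12(x+x'),\tfrac12w\big).$$

Replacing $(x,x')$ by $(x+d,x'-d)$ for small $d\in V$ shows that $\Phi(\cdot,w)$ is locally constant. It is therefore constant on $V_{++}$.

Use continuity for the loss interpolating $(e_1+e_2,g)$ and $(e_1+2e_2,g+e_2)$. Together with (2.8), it gives

$$\Phi(e_1+e_2,g)=\lim_{\eta\downarrow0}\Phi(e_1+(1+\eta)e_2,\ g+\eta e_2)=0.$$

Since $g_2=2$, this contradicts Lemma 2.2(b). □

## 3 Examples and Sharpness

The first two examples are known constructions. We verify them briefly to compare them with the lower bounds. Here $\mu>0$ is arbitrary, and $\Delta$ denotes the difference of a quantity at two points.

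**Example 3.1** (one evaluation and $n$ multipliers [2, 10]). Let $P$ be the projection of $x+\lambda$ onto $[-\mu,\mu]^n$, and put

$$F(x,\lambda)=(\nabla f(x)+P,\ \lambda-P).$$

Its zeros are the pairs $(x,-\nabla f(x))$ with $x$ solving (1.1). The projection satisfies $\langle\Delta P,\Delta x+\Delta\lambda\rangle\ge\|\Delta P\|^2$. Therefore

$$\langle\Delta F,(\Delta x,\Delta\lambda)\rangle\ge\langle\Delta\nabla f,\Delta x\rangle+\|\Delta P-\Delta\lambda\|^2\ge0.$$

This is a $(1,n)$-reformulation for all differentiable convex losses.

**Example 3.2** (least squares with two evaluations [4, 13]). Here $W(z)=Hz+c$ with $H$ symmetric and positive semidefinite. Put $e(z)=\min\{z,W(z)\}$ and

$$F(z)=(I+H)e(z)=e(z)+W(z)-W(z-e(z)).$$

This Lipschitz map has the same zeros as (1.2). Each $\Delta e_i$ lies between $\Delta z_i$ and $\Delta W_i$, so $(\Delta e_i-\Delta z_i)(\Delta e_i-\Delta W_i)\le0$. Summing over $i$ gives

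$$\langle\Delta F,\Delta z\rangle=\langle\Delta e,\Delta z+\Delta W\rangle\ge\|\Delta e\|^2+\langle\Delta z,H\Delta z\rangle\ge0.$$

This is a $(2,0)$-reformulation for $\mathcal Q$.

Table 1 combines these examples with Theorems 2.8 and 2.9.

**Table 1:** The least number $k$ of multipliers in a $(q,k)$-reformulation.

| Losses | $q=1$ | Any fixed $q\ge2$ |
|---|---|---|
| Least squares, $m\ge3$ | $n-1\le k\le n$ | $k=0$ |
| Smooth convex | $n-3\le k\le n$ | $n-3\le k\le n$ |

The projection step in [15, Lemma 2.4] uses monotonicity only through the inequality

$$\langle F(z),z-z^*\rangle\ge0\quad\text{for all }z\text{ and all zeros }z^*. \tag{3.1}$$

Our last example shows that Theorem 2.8 fails if monotonicity is weakened to (3.1). It is built from an extragradient step [5].

**Example 3.3.** Let $f$ be convex and differentiable, and suppose (1.1) has a solution. For $z\in R^{2n}$ put

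$$z_+=\max\{z,0\},\qquad t=\|z-z_+\|,\qquad w=W(z_+),\qquad \rho=\|\min\{z_+,w\}\|,$$

$$y=\max\{z_+-\sqrt t\,w,0\},\qquad \alpha=\langle W(y),z-y\rangle.$$

Let $\theta=\min\{1,\max\{0,\alpha/t\}\}$ if $t>0$, and $\theta=1$ if $t=0$. Define

$$F(z)=\rho\,\theta\,W(y)+z-z_+.$$

This map uses two gradients and no multipliers.

Let $z^*$ solve (1.2). Since $y\ge0$ and $W$ is monotone, $\langle W(y),y-z^*\rangle\ge0$. Hence

$$\langle F(z),z-z^*\rangle\ge\rho\theta\alpha+t^2\ge t^2.$$

Thus $F$ has no zero with $t>0$, while $F=\rho w$ when $t=0$. Its zeros are therefore exactly those of (1.2), and (3.1) holds.

Continuity is clear where $t>0$, and also where $t=\rho=0$. It remains to approach a point with $t=0$ and $\rho>0$ through points with $0<t\le1$. There we have

$$\sqrt t\,\rho\le\|z_+-y\|\le\sqrt t\,\|w\|,\qquad \langle w,z_+-y\rangle\ge\|z_+-y\|^2/\sqrt t.$$

As $W(y)-w\to0$, it follows that $\alpha\ge\sqrt t\,(\rho^2-o(1))$. So $\theta=1$ eventually, and $F$ is continuous.

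## 4 Concluding Remark

Without a bound on the Lipschitz constant, the monotone reformulation used in [14, 15] can be repaired for least squares by a second gradient evaluation. For $n\ge2$ and $m\ge3$, that evaluation is necessary unless multipliers are added. For general smooth convex losses, no fixed number of evaluations saves more than three of the $n$ multipliers of the augmented Lagrangian.

These conclusions concern deterministic procedures with a uniform bound on the number of queries and with zeros of the form (2.1). They do not cover residuals computed by an unbounded inner search. The exact value of $k$ within the ranges of Table 1 remains open.
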